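# Minimax Label Complexity of the Robust Zero-Sum Game for Pool-based Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine, up to logarithmic factors, how many labels are needed to solve the robust zero-sum game for pool-based active learning of Zhu et al. (2019). Their convergence theorem requires a logistic label model and two sharp-minimum conditions, and its error does not vanish as the game continues. We remove these conditions and the error floor. For bounded convex Lipschitz losses and arbitrary label noise, with repeated queries allowed and counted, we give one formula for the minimax excess robust risk. It covers every pool size $n$, dimension $d$, budget and permutation-invariant uncertainty set. For every divergence ball the rate is attained by a new game algorithm, which runs in polynomial time for the Euclidean, KL and CVaR sets. For the Euclidean ball with parameter $\rho$, the label complexity is $\widetilde\Theta(\min\{n,(1+\rho)d\}/\epsilon^2)$.

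## 1 Introduction

A passive learner receives its training labels in advance. When annotation is the main expense, it is natural to let the learner decide which members of a given pool should be labeled. This is pool-based active learning (PAL).

Zhu, Li, Wang, Gong and Yang [1] formulated PAL as a game. One player chooses a model, the other reweights the pool, and the payoff is the weighted conditional expected loss. Their main result [1, Theorem 3] bounds the excess robust risk after $T$ rounds by $O(1/\sqrt T+1/n^\beta)$. It assumes logistic labels, sharp minima for both the true and the robust risk, and a small sharpness constant. The label cost of the game is left open. Indeed, we show that under those assumptions the same bound can be reached with no labels at all.

We keep only the convexity and boundedness conditions of [1], and make three contributions.

- We give a game algorithm with no error floor for every divergence ball (Theorem 2).
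- We prove a lower bound for all learners that matches it, up to $\log^{5/2}N$ for budget $N$, jointly in $n$, $d$, $N$ and the uncertainty set (Theorem 3).
- We extend the characterization to all permutation-invariant sets, without a running-time guarantee (Theorem 7).

Unlike the bound in [1], ours depends on $d$, and our algorithm may query an example several times. Proposition 6 shows that both features are unavoidable.

## 2 Related Work

Earlier results that bear on this game fall into three groups.

The first treats robust optimization with *observed* losses [2, 3], including recent sample complexity results for divergence balls [4, 5]. In the game of [1] the adversary reweights *conditional expected* losses, which one label does not reveal. Duchi et al. [6] study such objectives through replicated labels or smoothness of the conditional risk.

The second is group robust optimization, which applies if each example is viewed as a group. About $n/\epsilon^2$ samples suffice for the simplex, for top-$k$ sets and for related compositional problems [7, 8, 9, 10]. This is known to be tight for the simplex [7], and for a class of first-order schemes in unrestricted dimension [10]. The difficulty for PAL is that such a budget exceeds the pool size. Active learning from several distributions [11] concerns the worst group under the zero-one loss.

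The third is conditional stochastic optimization, whose bounds are free of $n$. For nonsmooth outer functions, nested averaging uses $\widetilde O(d/\epsilon^4)$ samples [12], and biased gradient descent uses $O(1/\epsilon^4)$ [13]. Multilevel Monte Carlo improves the exponent [14, 15]. The closest result is by Şen, Hu and Kuhn [16], who estimate objectives with Lipschitz integrands uniformly from $\widetilde O(\epsilon^{-2})$ samples. Thus the exponent 2 is already available for CVaR at a fixed level. However, the multilevel objective is nonconvex, and their gradient method needs smoothness. Also, the dual integrand of a general divergence ball is not Lipschitz uniformly in $n$.

In contrast, we obtain the optimal joint dependence on all parameters, and attain it in polynomial time for the standard sets.

Several tools are borrowed: dual representations of risk [17, 18, 19], repeated querying until a sign is clear [20], randomized truncation [21], and the bandit lower-bound argument [25]. Playing the centroid of a log-concave density appears in [22, 23], and quadratically corrected linear losses appear in [24]. Our main new device is a *one-sided* correction (Lemma 2), coupled with a sequential test whose downside variance is bounded.

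## 3 A Label-Optimal Game Framework for PAL

Subsection 3.1 sets up the problem, and subsection 3.2 gives the algorithm. Subsection 3.3 states the guarantees, and subsection 3.4 covers implementation and extensions. Proofs are in the Supplement.

### 3.1 Preliminaries and The Basic Idea

The pool is $x_1,\dots,x_n$. A query at $x_i$ returns an independent label in $\{\pm1\}$ from an arbitrary unknown distribution $P(Y|x_i)$. Every query counts against the budget $N$. Models lie in a compact convex set $\Omega$ of affine dimension $d\ge1$. The robust risk is
$$\mathcal R(w)=\max_{p\in\Delta}\sum_{i=1}^np_if_i(w),\qquad f_i(w)=\mathrm E_{Y|x_i}\ell(w;x_i,Y),$$
and $\mathcal R_*=\min_\Omega\mathcal R$.

The algorithm of [1] stores each label, although the unbiasedness of its gradient is derived for a fresh draw. Stored labels are the special case in which each $P(Y|x_i)$ is a point mass. No example is then paid for twice, and $\mathcal R$ is the robust risk of the realized labels.

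We call $\Delta$ *symmetric* if it is a nonempty, closed, convex, permutation-invariant subset of the simplex. We call it a *divergence ball* if
$$\Delta=\Big\{p\ge0:\ \sum_ip_i=1,\ \frac1n\sum_i\varphi(np_i)\le1\Big\}$$
for a convex lower semicontinuous $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(1)=0$. The main examples are below, and the first two are the sets of [1].

- The Euclidean ball $\sum_i(p_i-1/n)^2\le\rho/n$ has $\varphi(a)=(a-1)^2/\rho$.
- The KL ball of radius $\varrho$ has $\varphi(a)=(a\log a-a+1)/\varrho$. In [1], $\varrho=\rho/n$.
- The CVaR set $\max_ip_i\le(1+\rho)/n$ has $\varphi=0$ on $[0,1+\rho]$ and $\varphi=\infty$ elsewhere.

Let $h_k=\max_{p\in\Delta}(p_1+\dots+p_k)$. By symmetry, $h_k$ is nondecreasing and $h_k/k$ is nonincreasing. The minimax rate will be
$$\boxed{\ \mathcal E=\max_{1\le k\le n}\ h_k\,\min\left\{1,\sqrt{\frac{n\min(d,k)}{kN}}\right\}.\ }\tag{1}$$

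To describe the idea, take a divergence ball and losses in $[0,1]$. We cut each weight $np_i$ into slices indexed by $s\in I$, where $I$ is the interior of $\{a\in[0,n]:\varphi(a)<\infty\}$. Let $\xi_s=\operatorname{sign}(s-1)$, and let $\varphi'$ be the right derivative. For $\theta=(w,\lambda,\tau)\in\Theta=\Omega\times[0,1]^2$, define
$$z_{i,s}(\theta)=\xi_s\big(f_i(w)-\lambda-\tau\varphi'(s)\big),\qquad F(\theta)=\tau+\frac1n\sum_i\Big[f_i(w)+\int_Iz_{i,s}(\theta)_+\,ds\Big].$$
Here $v_\pm=\max(\pm v,0)$. Since $\xi_s\varphi'(s)\ge0$, we have $z_{i,s}\le1$. Write $I(a)$ for the open interval between $1$ and $a$.

**Lemma 1.** *For all $\theta\in\Theta$ and $p\in\Delta$,*
$$\tau+\frac1n\sum_i\Big[f_i(w)+\int_{I(np_i)}z_{i,s}(\theta)\,ds\Big]\ge\sum_ip_if_i(w).\tag{2}$$
*Moreover, $\min_{\lambda,\tau\in[0,1]}F(w,\lambda,\tau)=\mathcal R(w)$.*

The weight player should therefore switch on the slices with positive margin $z$. Detecting such a margin takes about $z^{-2}$ labels. We run a test of that precision with probability about $z^2$ and scale its contribution by $z^{-2}$.

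The resulting gradient is cheap, but its variance is of order $z^{-2}$, which is too large for gradient descent. However, no change of model can *decrease* $z_+$ by more than $z$. The possible decrease thus has second moment $O(1)$ after rescaling. We design a model player whose regret depends only on this side of the noise.

### 3.2 The Algorithmic Framework

Set $C_0=2400$ and
$$\psi(v)=\begin{cases}v,&v\ge0,\\ v+C_0v^2,&-1/(2C_0)\le v<0,\\ -1/(4C_0),&v<-1/(2C_0).\end{cases}$$
This function is convex and nondecreasing, and $v\le\psi(v)\le v+C_0v_-^2$. With $L=\log N$, the parameters are
$$T=\Big\lfloor\frac N{56L^2}\Big\rfloor,\quad \mu=\frac{dL^{3/2}}{N\mathcal E},\quad \eta=\frac\mu{74C_0L},\quad \zeta=\min\Big\{1,4\sqrt{\frac{nL}N}\Big\},\quad A=1+\frac\zeta\mu,$$
$$m_j=\lceil2L\rceil4^j,\quad \delta_*=\frac{6L}{\sqrt N},\quad \delta_s=\max\{\delta_*,\mu(1+s)\},\quad \omega_s=(1+s)\log(1+A),\quad \kappa=\frac1{100\sqrt T}.$$

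Slices with $s<A$ are *light* and are tested online. The remaining slices are *heavy* and are handled by a pre-labeling step.

**Pre-labeling.** If $\zeta<1$, query each example $\lfloor N/(2n)\rfloor$ times, and let $\underline f_i$ be its empirical loss function minus $\zeta/2$. If $\zeta=1$, make no queries and set $\underline f_i=0$. In both cases define the known convex function
$$Q(\theta)=\frac1n\sum_i\int_{I\cap[A,\infty)}\big(\underline f_i(w)-\lambda-\tau\varphi'(s)\big)_+ds.$$

A *$\kappa$-centroid* of a density $\pi$ on $\Theta$ is a relative interior point $\theta'$ such that $|\mathrm E_\pi\langle g,\theta-\theta'\rangle|\le\kappa\sqrt{\mathrm{Var}_\pi\langle g,\theta\rangle}$ for all $g$. The mean of $\pi$ is one.

**Algorithm 1: Soft cuts against sequential tests**

1. Pre-label, and let $\pi_1$ be uniform on $\Theta$.
2. For $t=1,\dots,T$:
   - Choose a $\kappa$-centroid $\theta_t=(w_t,\lambda_t,\tau_t)$ of $\pi_t$.
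   - Independently draw $i$ uniformly from $[n]$, $s\in(0,A)$ with density $1/\omega_s$, and an integer $J\ge0$ with $\Pr(J\ge j)=4^{-j}$.
   - Query a label $y$ of $x_i$. Set $g_t=(\nabla\ell(w_t;x_i,y),0,1)+\nabla Q(\theta_t)$.
   - If $s\in I$, visit the levels $j=0,1,\dots$ while $j\le J$ and $2^{-j}\ge\delta_s$. At level $j$, estimate $z_{i,s}(\theta_t)$ from $m_j$ fresh labels. If the estimate is at least $2\cdot2^{-j}$, *accept* and stop the test.
   - On acceptance at level $j$, let $\widehat\nabla$ average $\nabla\ell(w_t;x_i,\cdot)$ over $m_j$ further labels. Add $\omega_s4^j\xi_s(\widehat\nabla,-1,-\varphi'(s))$ to $g_t$.
   - Set $\pi_{t+1}(\theta)\propto\pi_t(\theta)\exp\big(-\psi(\eta\langle g_t,\theta-\theta_t\rangle)\big)$.
3. Output $\bar w=\frac1T\sum_tw_t$.

Here $\nabla$ denotes a subgradient. If the budget would be exceeded, the algorithm stops and outputs any point of $\Omega$. The update of $\pi_t$ rests on the next lemma, which needs no bound on $v$.

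**Lemma 2.** *Let $v$ be a log-concave real random variable with standard deviation $\sigma$. If $|\mathrm Ev|\le\kappa\sigma$ and $\kappa\le0.01$, then $\mathrm Ee^{-\psi(v)}\le1+\kappa^2$.*

### 3.3 Theoretical Analysis

**Assumption 1.** *The loss is convex in $w$. For all $i$, $y$ and $w,w'\in\Omega$, we have $\ell(w;x_i,y)\in[0,B]$ and $|\langle\nabla\ell(w;x_i,y),w'-w\rangle|\le B$.*

**Remark:** The bounds $\ell\le M$, $\|w\|\le r$ and $\|\nabla\ell\|\le G$ of [1] give this with $B=\max(M,2Gr)$. The model need not be linear.

**Theorem 2.** *Let $\Delta$ be a divergence ball, $N\ge4000$ and $d\le\min(n,N)$. Under Assumption 1, Algorithm 1 applied to $\ell/B$ makes at most $N$ queries. For every label distribution,*
$$\mathrm E[\mathcal R(\bar w)]-\mathcal R_*\le C\,B\,\mathcal E\log^{5/2}N,$$
*where $C$ is an absolute constant.*

**Remark:** The omitted ranges are simple. If $N<d\le n$, then $\mathcal E=1$. If $d>n$, then $\mathcal E=\min\{1,\sqrt{n/N}\}$, and minimizing $\max_p\sum_ip_i\underline f_i$ meets the bound by (4) in the Supplement.

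**Theorem 3.** *Let $n\ge2$, $d,N\ge1$, and let $\Delta$ be symmetric. There are a pool and a set $\Omega$ of dimension at most $d$, for which the linear model with hinge loss satisfies Assumption 1 with $B=2$, such that the following holds. Every adaptive randomized learner with $N$ queries has expected excess robust risk at least $\mathcal E/900$ for some label distribution.*

**Corollary 4.** *For the Euclidean ball and the CVaR set,*
$$\mathcal E\asymp\min\Big\{1,\sqrt{\min\{n,(1+\rho)d\}/N}\Big\}.$$
*For the KL ball with $\varrho\le1$, $N\ge3$ and $d\le\min(n,N)$, the rate $\mathcal E$ is within a factor $O(\log N)$ of*
$$\sqrt{d/N}+\varrho\min\{1,\sqrt{n/N}\}.$$

**Remark:** For fixed $\rho$, both sets of [1] have rate $\widetilde O(\sqrt{d/N})$, however large the pool. For the Euclidean ball, this saves a factor of about $n/((1+\rho)d)$ in labels over $n/\epsilon^2$. A KL ball of constant radius behaves differently: high accuracy requires about $n/\epsilon^2$ labels even when $d=1$.

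Next we compare with [1, Theorem 3]. Besides boundedness and $\|x_i\|\le R$, it assumes the following, where $\widehat w$ minimizes $\mathcal R$:
$$P(Y|x)=\frac1{1+e^{-Yw_*^\top x}},\quad \|\widehat w-w_*\|=O(n^{-\beta}),\quad \|w-\widehat w\|\le\hat c\,(\mathcal R(w)-\mathcal R_*)\ \ \forall w\in\Omega,\quad MR\hat c\le\tfrac12.\tag{3}$$

**Proposition 5.** *Under (3), $T$ convex minimizations and no labels give excess robust risk $4^{-T}M+O(n^{-\beta})$. For linear models with hinge or logistic loss, (3) forces $\Omega$ to be a single point.*

**Proposition 6.** *Consider linear models, the hinge loss and the Euclidean ball.*

*(a) Let $\rho=2b-1$ for an integer $b\ge1$, let $2bd$ divide $n$, and let $N\ge bd^2$. The minimax excess risk is at least $\frac1{200}\sqrt{(1+\rho)d/N}$ even when $r,R,G,M\le2$. For $b=1$, this holds with labels from a logistic model whose parameter has norm at most 2.*

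*(b) Let $\rho\ge1$, $d=1$ and $n$ be even. A learner that queries each example at most once has worst-case expected excess risk at least $1/16$.*

**Remark:** Part (a) with $b=1$ and $d=\lfloor\sqrt N\rfloor$ gives $\Omega(N^{-1/4})$ on arbitrarily large pools. So a dimension-free $1/\sqrt N$ rate is false without sharpness.

### 3.4 Implementation and Extension

**Polynomial running time.** We work in real arithmetic, with $\Omega$ given by a membership oracle and inner and outer balls in its affine hull. Each $\pi_t$ is log-concave and known up to normalization. Such a density can be sampled approximately in polynomial time from a warm start in near-isotropic position [26].

The proof of Lemma 2 shows that each update has normalizer at least $1/4$, so $\pi_{t+1}\le5\pi_t$. Rejection sampling from $\pi_t$ therefore supplies the start and the rounding for $\pi_{t+1}$, as in [27]. By Markov's inequality, the average of $(d+2)TN/\kappa^2$ samples is a $\kappa$-centroid except with probability $1/(TN)$. These failures add $O(B/N)$ to the risk.

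The numbers $h_k$ and the subgradient of $Q$ require only one-dimensional convex problems, which are elementary for our three examples. The total time is then polynomial in $n$, $d$, $N$ and the logarithm of the ratio of the two radii.

**Multi-class labels.** With $K$ classes, use $\zeta=\min\{1,4\sqrt{KnL/N}\}$. A union bound over subsets of classes preserves (4), the only step that uses binary labels. Theorem 2 then holds with an extra factor $\sqrt K$.

**All symmetric sets.** If running time is ignored, a multilevel estimator in the spirit of [14, 16] covers every symmetric set. It needs a variance bound adapted to each threshold.

**Theorem 7.** *Let $\Delta$ be symmetric, $N\ge4000$ and $d\le\min(n,N)$. Under Assumption 1, some learner with at most $N$ non-adaptive queries has excess robust risk $O(B\mathcal E\log^{7/2}N)$ with probability at least $1-3/N$.*

## 4 Conclusions

We have shown that (1) is the minimax rate of the robust game for PAL, up to logarithmic factors, with no label model and no sharpness condition. The results are worst-case and theoretical, and we report no experiments. It remains open to close the logarithmic gap and to attain the rate in polynomial time for every symmetric set.

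## References

[1] D. Zhu, Z. Li, X. Wang, B. Gong, T. Yang (2019). A robust zero-sum game framework for pool-based active learning. *AISTATS*.

[2] H. Namkoong, J. Duchi (2016). Stochastic gradient methods for distributionally robust optimization with f-divergences. *NIPS*.

[3] D. Levy, Y. Carmon, J. Duchi, A. Sidford (2020). Large-scale methods for distributionally robust optimization. *NeurIPS*.

[4] Y. Li (2026). Sample average approximation for distributionally robust optimization with φ-divergences. arXiv:2604.10855.

[5] E. Aigner-Horev, D. Rosenberg, R. Weiss (2026). The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686.

[6] J. Duchi, T. Hashimoto, H. Namkoong (2020). Distributionally robust losses for latent covariate mixtures. arXiv:2007.13982.

[7] T. Soma, K. Gatmiry, S. Gupta, S. Jegelka (2022). Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669.

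[8] N. Haghtalab, M. Jordan, E. Zhao (2022). On-demand sampling: learning optimally from multiple distributions. *NeurIPS*.

[9] L. Zhang et al. (2023). Stochastic approximation approaches to group distributionally robust optimization and beyond. arXiv:2302.09267.

[10] B. Wang, T. Yang (2025). A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. *ICML*.

[11] C. Zhang, Y. Zhou (2025). Towards fundamental limits for active multi-distribution learning. *COLT*.

[12] Y. Hu, X. Chen, N. He (2020). Sample complexity of sample average approximation for conditional stochastic optimization. *SIAM J. Optim.*

[13] Y. Hu, S. Zhang, X. Chen, N. He (2020). Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*.

[14] M. Giles, A.-L. Haji-Ali (2018). Multilevel nested simulation for efficient risk estimation. arXiv:1802.05016.

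[15] D. Sinha, S. Chakrabarty (2024). Multilevel Monte Carlo in sample average approximation: convergence, complexity and application. arXiv:2407.18504.

[16] B. Şen, Y. Hu, D. Kuhn (2026). Multistage conditional compositional optimization. arXiv:2604.14075.

[17] A. Ben-Tal, D. den Hertog, A. De Waegenaere, B. Melenberg, G. Rennen (2013). Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*.

[18] R. T. Rockafellar, S. Uryasev (2000). Optimization of conditional value-at-risk. *Journal of Risk*.

[19] S. Kusuoka (2001). On law invariant coherent risk measures. *Advances in Mathematical Economics*.

[20] M. Kääriäinen (2006). Active learning in the non-realizable case. *ALT*.

[21] C.-H. Rhee, P. Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*.

[22] R. Paes Leme, C. Podimata, J. Schneider (2022). Density-based algorithms for corruption-robust contextual search and convex optimization. arXiv:2206.07528.

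[23] E. Hazan, A. Agarwal, S. Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.

[24] T. van Erven, W. Koolen (2016). MetaGrad: multiple learning rates in online learning. *NIPS*.

[25] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*

[26] L. Lovász, S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.

[27] D. Bertsimas, S. Vempala (2004). Solving convex programs by random walks. *J. ACM*.

## Supplement

In the upper bounds we take $B=1$. We write $\zeta_0=\min\{1,\sqrt{n/N}\}$ and $k_*=d\max(1,n/N)$. The factor multiplying $h_k$ in (1) is $\min\{\zeta_0,\sqrt{dn/(kN)}\}$. It equals $\zeta_0$ for $k\le k_*$ and $\sqrt{dn/(kN)}$ for $k\ge k_*$. Note that $n/k_*\le N$.

### A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For $a\in[0,n]^n$ with every $\varphi(a_i)$ finite, put
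$$\mathcal L(\theta,a)=\tau+\frac1n\sum_i\big[f_i+(a_i-1)(f_i-\lambda)-\tau\varphi(a_i)\big]=\tau+\frac1n\sum_i\Big[f_i+\int_{I(a_i)}z_{i,s}\,ds\Big].$$
For $a=np$, this equals $\sum_ip_if_i+\tau(1-\frac1n\sum_i\varphi(np_i))$, which proves (2).

The margin $z_{i,s}$ is positive on at most one side of $s=1$, and it does not increase as $s$ moves away from 1. Hence $F=\sup_a\mathcal L$, and $F\ge\mathcal R$. By Sion's minimax theorem, it remains to show that $\min_{\lambda,\tau}\mathcal L\le\mathcal R(w)$ for each $a$.

If the mean of $a$ exceeds 1, take $\lambda=1$ and move coordinates above 1 toward 1 until the mean is 1. This does not decrease $\mathcal L$ for any $\tau$. If the mean is below 1, argue symmetrically with $\lambda=0$. So we may assume that the mean is 1.

Let $c=\frac1n\sum_i\varphi(a_i)$ and $\bar f=\frac1n\sum_if_i$. If $c\le1$, take $\tau=0$. Otherwise $(1+(a-1)/c)/n\in\Delta$ by convexity, and $\tau=1$ gives
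$$\mathcal L\le\bar f+c(\mathcal R-\bar f)+1-c=\mathcal R+(c-1)(\mathcal R-\bar f-1)\le\mathcal R.\qquad\blacksquare$$

**Proof of Lemma 2.** Assume $\sigma>0$. A log-concave variable lies on each side of its mean with probability at least $1/e$, and its density is at most $1/\sigma$ [26, Lemmas 5.4 and 5.5]. So each of the events $v\ge\sigma/10$ and $v\le-\sigma/10$ has probability at least $1/e-0.11>1/4$. We use $e^u\le1+u+u^2$ for $u\le1$.

If $\sigma\ge10/C_0$, put $x=1/C_0$. Then
$$\mathrm Ee^{-\psi(v)}\le\tfrac34e^{x/4}+\tfrac14e^{-x}\le1-x/16+x^2\le1.$$

Otherwise $\sigma/20\le1/(2C_0)$. The function $\psi(v)-v$ is nonnegative and nonincreasing, so $\mathrm E[\psi(v)-v]\ge\frac14C_0(\sigma/20)^2=\frac32\sigma^2$. Since $|\psi(v)|\le|v|$,
$$\mathrm Ee^{-\psi(v)}\le1+\kappa\sigma-\tfrac32\sigma^2+(1+\kappa^2)\sigma^2\le1+\kappa\sigma-\sigma^2/4\le1+\kappa^2.\qquad\blacksquare$$

### B Proof of Theorem 2

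Taking $k=n$ in (1) gives $\sqrt{d/N}\le\mathcal E\le1$. Hence $4/N\le\mu\le L^{3/2}\mathcal E$ and $\delta_*\le6L\mathcal E$. It follows that $1+A\le N$, and so $74C_0\eta\omega_s\le\delta_s$. Also $T\ge1$, $\delta_*<1$, and at most $L$ levels satisfy $2^{-j}\ge\delta_*$.

**Step 1: budget and pre-labeling.** Pre-labeling uses at most $N/2$ queries. A round uses at most $1+2\sum_{j\le J,\,2^{-j}\ge\delta_*}m_j$ queries. These bounds are independent across rounds, have mean at most $7L^2$, and are at most $c=9L/\delta_*^2=N/(4L)$. Their sum $S$ has mean at most $N/8$, so
$$\Pr(S>N/2)\le\exp\big(((e-1)N/8-N/2)/c\big)\le1/N.$$
We may therefore ignore the stopping rule at a cost of $1/N$.

For every $w$, the error of an empirical loss is at most the error of the empirical label frequency. By Hoeffding's inequality, with probability at least $1-1/N$,
$$f_i-\zeta\le\underline f_i\le f_i\quad\text{on }\Omega,\text{ for all }i.\tag{4}$$
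This is trivial when $\zeta=1$. We condition on a pre-labeling that satisfies (4).

**Step 2: the test.** Fix the past, an index $i$ and a light slice $s$. Put $z=z_{i,s}(\theta_t)$. Consider the test without the restriction $j\le J$, and let $q_j$ be the probability that it accepts at level $j$. Define
$$W_{i,s}=z-2C_0\eta\omega_s(1+4^jz_+^2)$$
on acceptance at level $j$, and $W_{i,s}=0$ if there is no acceptance. We claim that
$$\mathrm EW_{i,s}\ge(z-6\delta_s)_+-N^{-2}.\tag{5}$$

By Hoeffding's inequality, every level-$j$ estimate is within $2^{-j}$ of $z$, except with total probability $2LN^{-4}\le N^{-3}$. On this event there are two cases.

- The test accepts at level $j$. Then $z\ge2^{-j}\ge\delta_s$. Also $z\le6\cdot2^{-j}$, by rejection at level $j-1$, or by $z\le1$ if $j=0$. Thus $W_{i,s}\ge z-74C_0\eta\omega_s\ge z-\delta_s\ge(z-6\delta_s)_+$.
- The test never accepts. Then $z\le6\delta_s$, by rejection at the last level, or by $z\le1<\delta_s$ if there are no levels. Thus $W_{i,s}=(z-6\delta_s)_+$.

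On any outcome, acceptance forces $|z|\le1$ and $1\le4^j\le\delta_s^{-2}$. So $W_{i,s}-(z-6\delta_s)_+\ge-2-1/\delta_*\ge-N$ always. This proves (5).

**Step 3: one round.** Fix $\theta=(w,\lambda,\tau)\in\Theta$, and write $\mathrm E_t$ for expectation given the past. Let $\nabla f_i=\mathrm E_{Y|x_i}\nabla\ell$, and put
$$\tilde f_i=f_i(w_t)+\langle\nabla f_i(w_t),w-w_t\rangle\le f_i(w),\qquad \tilde z_{i,s}=\xi_s(\tilde f_i-\lambda-\tau\varphi'(s)).$$
We bound $\langle g_t,\theta-\theta_t\rangle$ above by $X=X_1+X_2+X_3$, one term for each part of $g_t$.

- The first part equals $X_1=\langle\nabla\ell(w_t;x_i,y),w-w_t\rangle+\tau-\tau_t\ge-2$.
- By convexity, the heavy part is at most $X_2=Q(\theta)-\min\{1,Q(\theta_t)\}\ge-1$.
- On acceptance at level $j$, the last part equals $\omega_s4^j(e'+\tilde z-z)$, where $e'=\xi_s\langle\widehat\nabla-\nabla f_i(w_t),w-w_t\rangle$. Set $X_3=\omega_s4^j(e'+\tilde z_+-z)$. Without acceptance, set $X_3=0$.

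The gradient labels are fresh, so $e'$ has conditional mean zero and variance at most $4^{-j}$. Since $e'+\tilde z_+-z\ge e'-z_+$, its negative part has second moment at most $4^{-j}+z_+^2$. The algorithm accepts at level $j$ with probability $4^{-j}q_j$. Hence
$$\mathrm E_t[X_3\mid i,s]=\omega_s\sum_jq_j(\tilde z_+-z),\qquad \mathrm E_t[(X_3)_-^2\mid i,s]\le\omega_s^2\sum_jq_j(1+4^jz_+^2).$$

Now $\psi$ is nondecreasing, $\psi(\eta X)\le\eta X+C_0\eta^2X_-^2$, and $X_-^2\le18+2(X_3)_-^2$. Let $I_0=I\cap(0,A)$. Averaging over $i$ and $s$ gives
$$\frac1\eta\mathrm E_t\psi(\eta\langle g_t,\theta-\theta_t\rangle)\le\mathrm E_tX_1+X_2+18C_0\eta+\frac1n\sum_i\int_{I_0}\big((\tilde z_{i,s})_+-\mathrm EW_{i,s}\big)ds.$$
By (5), the right side is at most $U-V+18C_0\eta+1/N$, where
$$U=\tau+\frac1n\sum_i\Big[\tilde f_i+\int_{I_0}(\tilde z_{i,s})_+ds\Big]+Q(\theta),$$
$$V=\tau_t+\frac1n\sum_i\Big[f_i(w_t)+\int_{I_0}(z_{i,s}(\theta_t)-6\delta_s)_+ds\Big]+\min\{1,Q(\theta_t)\}.$$

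*Upper bound on $U$.* Let $F_N$ be $F$ with its integral restricted to $I\cap(0,N)$. The bracket in $U$ is nondecreasing in $\tilde f_i$, because the slices with $\xi_s=-1$ have measure at most 1. We may thus replace $\tilde f_i$ by $f_i(w)$. If $\zeta=1$, then $Q=0$. Otherwise $I\subset(0,N)$ and (4) applies. In both cases $U\le F_N(\theta)$.

*Lower bound on $V$.* If $Q(\theta_t)\ge1$, then $V\ge1\ge\mathcal R(w_t)$. Otherwise let $p$ attain $\mathcal R(w_t)$. Restrict the light and heavy integrals to $I(np_i)$, drop the positive parts, and apply (2) and (4).

A light slice loses $6\delta_s$ and a heavy slice loses at most $\zeta$. By the choice of $A$, both losses are at most $6(\delta_*+2\mu+\min\{\zeta,\mu s\})$. Since $\frac1n\sum_i|np_i-1|\le2$, we obtain
$$V\ge\mathcal R(w_t)-O(\delta_*+\mu+\Gamma),\qquad \Gamma=\max_{p\in\Delta}\sum_ip_i\min\{\zeta,\mu np_i\}.$$

To bound $\Gamma$, sort $p$ in decreasing order. The indices $k\le k_*$ contribute at most $\zeta h_{\lfloor k_*\rfloor}\le4\sqrt L\,\mathcal E$. For $k>k_*$, we have $p_k^2\le h_k^2/k^2\le\mathcal E^2N/(dnk)$. These indices contribute at most
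$$\frac{\mu N\mathcal E^2}d\sum_{k_*<k\le n}\frac1k\le2L^{5/2}\mathcal E.$$
Combining these estimates,
$$\frac1\eta\mathrm E_t\psi(\eta\langle g_t,\theta-\theta_t\rangle)\le F_N(\theta)-\mathcal R(w_t)+O(L^{5/2}\mathcal E).\tag{6}$$

**Step 4: summation.** As in Lemma 1, $F_N$ is the supremum of $\mathcal L(\cdot,a)$ over $a$ with all $a_i\le N$. It is convex, because the coefficient of $f_i$ is $a_i/n\ge0$. Also $0\le F_N\le N+2$, and Lemma 1 gives a point $\theta_*$ with $F_N(\theta_*)\le\mathcal R_*$. The fixed set
$$\Theta'=(1-N^{-2})\theta_*+N^{-2}\Theta$$
has relative volume $N^{-2(d+2)}$, and $F_N\le\mathcal R_*+2/N$ on it.

Each $\pi_t$ is log-concave, and so are its linear images. By Lemma 2, on every run,
$$\int\exp\Big(-\sum_t\psi(\eta\langle g_t,\theta-\theta_t\rangle)\Big)d\pi_1(\theta)\le(1+\kappa^2)^T\le e.$$
Restricting the integral to $\Theta'$ and applying Jensen's inequality gives
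$$\mathrm E_{\theta\sim\mathrm{Unif}(\Theta')}\sum_t\psi(\eta\langle g_t,\theta-\theta_t\rangle)\ge-1-2(d+2)L.$$
Take expectations and use (6). The exchange of integrals is valid because $\psi$ is bounded below. We get
$$\frac1T\sum_t\mathrm E\mathcal R(w_t)-\mathcal R_*\le\frac{1+2(d+2)L}{\eta T}+O(L^{5/2}\mathcal E).$$
The first term is $O(dL^4/(\mu N))=O(L^{5/2}\mathcal E)$. Convexity of $\mathcal R$ completes the proof. $\blacksquare$

### C Proof of Theorem 3

Arrange disjoint sets of examples, called cells, into $m$ blocks. Each block has two sides, and each side has $b$ cells. Independently in each block $j$, mark one uniformly random cell, and let $o_j\in\{0,1\}$ be its side. Labels have mean $\nu-\gamma$ in marked cells and mean $\nu$ elsewhere, where
$$\nu\in\{0,\tfrac12\},\qquad \gamma=\tfrac18\min\{1,\sqrt{bm/N}\}.$$
Let $\mathcal U_m=\{u\in[0,1]^{2m}:u_{j,0}+u_{j,1}=1\text{ for all }j\}$.

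**Lemma 3.** *Any learner with $N$ queries and output $u\in\mathcal U_m$ has $\mathrm E\frac1m\sum_ju_{j,o_j}\ge3/16$.*

*Proof.* Fix $j$ and the marks in the other blocks. Modify the learner so that, just before exceeding $8N/m$ queries in block $j$, it stops and outputs $1/2$ on both sides. Call the modified output $u'$.

Let $P_0$ be the law of its transcript when block $j$ has no mark, and let $P_C$ be the law when cell $C$ is marked. A query in $C$ contributes at most $(\gamma/2)^2/(3/16)\le2\gamma^2$ to $\mathrm{KL}(P_0\|P_C)$, and other queries contribute nothing. By the chain rule, the average divergence over the $2b$ cells is at most $8\gamma^2N/(bm)\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Under $P_0$, the output on the side of a uniformly random cell has mean $1/2$. Hence $\mathrm Eu'_{j,o_j}\ge1/4$. Finally, $u'_{j,o_j}$ exceeds $u_{j,o_j}$ by at most $1/2$, and only when block $j$ receives more than $8N/m$ queries. At most $m/8$ blocks do so. Averaging over $j$ gives $1/4-1/16$. $\blacksquare$

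Let $k$ attain (1), and set
$$k'=\min(k,\lfloor n/2\rfloor),\quad m=\min(d,k'),\quad c=\lfloor k'/m\rfloor,\quad b=\lfloor n/(2cm)\rfloor\ge1.$$
Then $k/6\le cm\le k$, so $h_{cm}\ge h_k/6$. Also $b\ge n/(4k)$ and $m\ge\min(d,k)/3$.

Use cells of $c$ examples and $\nu=0$. Examples on side $(j,o)$ have feature vector $e_{j,o}$, leftover examples have feature vector $0$, and $\Omega=\mathcal U_m$. To make the examples distinct, append to $x_i$ a coordinate $i/n$ on which all models vanish.

The conditional hinge loss is $1+\gamma u_{j,o_j}$ on the marked cell of block $j$, and it is $1$ elsewhere. Thus $\mathcal R_*=1$. By symmetry and convexity, some $p\in\Delta$ spreads mass $h_{cm}$ evenly over the marked examples. By Lemma 3, the expected excess risk, averaged over the marks, is at least
$$\frac3{16}\gamma h_{cm}\ge\frac3{16}\cdot\frac1{8\sqrt{12}}\cdot\frac{\mathcal E}6\ge\frac{\mathcal E}{900}.\qquad\blacksquare$$

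### D Proof of Corollary 4

On the Euclidean ball and on the CVaR set, $\sum_ip_i^2\le(1+\rho)/n$. So $h_k\le\min\{1,\sqrt{(1+\rho)k/n}\}$, which gives the upper bound. Both sets contain the uniform distribution on $k=\lceil n/(1+\rho)\rceil$ points. For this $k$, we have $h_k=1$ and $n\min(d,k)/k\ge\frac12\min\{n,(1+\rho)d\}$.

For the KL ball, data processing and the bound $\mathrm{kl}(h\|\alpha)\ge(h-\alpha)^2/(2h)$ for $h\ge\alpha$ give $h_k\le2k/n+2\varrho$. Hence $\mathcal E\le2\sqrt{d/N}+2\varrho\zeta_0$.

Conversely, $k=n$ gives $\mathcal E\ge\sqrt{d/N}$. For $k=\lceil n/N\rceil$, mix the uniform distributions on $k$ points and on the whole pool, with weight $\varrho/L$ on the former. By convexity, the divergence is at most $(\varrho/L)\log(n/k)\le\varrho$. So $h_k\ge\varrho/L$, and $\mathcal E\ge\varrho\zeta_0/(\sqrt2L)$. $\blacksquare$

### E Proofs of Propositions 5 and 6

**Proposition 5.** Let $\mathcal R_v$ be the robust risk under the logistic model with parameter $v$. It is computable without labels. The sigmoid is $\frac14$-Lipschitz, so $|\mathcal R_v-\mathcal R|\le MR\|v-w_*\|/4$. Starting anywhere in $\Omega$, let $v_{t+1}$ minimize $\mathcal R_{v_t}$. By (3),
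$$\mathcal R(v_{t+1})-\mathcal R_*\le\tfrac{MR}2\|v_t-w_*\|\le\tfrac14(\mathcal R(v_t)-\mathcal R_*)+\tfrac{MR}2\|\widehat w-w_*\|.$$
Iterating proves the first claim.

For the hinge and logistic losses, $\mathcal R$ is $R$-Lipschitz. If $\Omega$ has two points, sharpness then gives $R\hat c\ge1$. One of the two labels has nonpositive margin, so $M\ge\log2$. Thus $MR\hat c>1/2$, contradicting (3). $\blacksquare$

**Proposition 6(a).** Apply Lemma 3 with $m=d$, $\nu=1/2$ and equal cells that fill the pool. Then $\gamma=\frac18\sqrt{bd/N}\le1/(8\sqrt d)$. Take
$$x_i=(1,e_{j,o},i/n),\qquad \Omega=\{(\tfrac{1+\gamma}2,-\gamma u,0):u\in\mathcal U_d\}.$$
The stated norm bounds hold, and all scores lie in $[\frac{1-\gamma}2,\frac{1+\gamma}2]$.

Put $f_0=1-(\frac12-\gamma)\frac{1+\gamma}2$. Marked examples have conditional loss $f_0+(\frac12-\gamma)\gamma u_{j,o_j}$. The others have conditional loss at most $1-\frac{1-\gamma}4\le f_0$. So $\mathcal R_*\le f_0$.

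The uniform distribution on the marked examples lies in $\Delta$. Hence the expected excess risk is at least $\frac38\cdot\frac3{16}\gamma$, which gives the bound.

For $b=1$, each side is a single cell. The labels are then logistic, with intercept $\log3$ and coefficient $2\operatorname{artanh}(\frac12-\gamma)-\log3\in[-\frac83\gamma,0]$ on each marked side. This parameter has norm at most $\log3+1/3<2$. $\blacksquare$

**Proposition 6(b).** Split the pool into two equal sides, with features and $\Omega=\mathcal U_1$ as in Section C. Draw independent uniform signs $y_i$ and a uniform side $o$. On side $o$, the label of $x_i$ is always $y_i$. On the other side, labels are fair coins. With one query per example, we may couple the observations so that the learner sees $y_i$ on both sides. Its output is then independent of $o$ given $y$.

Taking $u_o=0$ shows $\mathcal R_*\le1$. Let $K_o$ count the negative signs on side $o$. Removing the positive examples of side $o$ leaves at least $n/2$ examples, so the uniform distribution on the remainder lies in $\Delta$. This gives $\mathcal R(u)\ge1+u_oK_o/n$. The expected excess risk is therefore at least
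$$\frac{\mathrm E\min(K_0,K_1)}{2n}\ge\frac{\mathrm E[K_0K_1]}{n^2}=\frac1{16}.\qquad\blacksquare$$

### F Proof of Theorem 7

The losses are 2-Lipschitz in the norm with unit ball $\Omega-\Omega$. So it suffices to estimate $\mathcal R$ uniformly on a $1/N$-net of $\Omega$, of size at most $(3N)^d$, and to output the minimizer of the estimate.

**Queries.** Pre-label as in Algorithm 1. For each level $j$ with $2^{-j}\ge\delta_*$, draw $\lceil T4^{-j}\rceil$ examples uniformly with replacement. Give each one independent label batches of sizes $m_0,\dots,m_j$. These batches cost at most $4L^2T+6L/\delta_*^2\le N/2$ queries.

For the analysis, project the label frequency of each batch of size $m_l$ onto the interval of radius $2^{-l}$ around the true frequency. By Hoeffding's inequality, this changes nothing except with probability $2N^{-3}$.

**Tail functions.** Fix $w$ in the net and $\lambda\in\{0,1/N,\dots,1\}$. Let $G(\lambda)=\frac1n\sum_i(f_i(w)-\lambda)_+$. Consider a random example with conditional loss $f$ and batch estimates $\hat f_0,\hat f_1,\dots$. Put $v_{-1}=0$ and
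$$v_j=\max\Big\{0,\max_{l\le j}(\hat f_l-2\cdot2^{-l})\Big\},\qquad D_j=(v_j-\lambda)_+-(v_{j-1}-\lambda)_+.$$
Then $f-3\cdot2^{-j}\le v_j\le(f-2^{-j})_+$ and $0\le D_j\le6\cdot2^{-j}$.

Fix a final level $J$, and put $\delta=2^{-J}$. Let $\widehat G_J(\lambda)$ be the sum over $j\le J$ of the average of $D_j$ over the level-$j$ examples. Its mean is $\mathrm E(v_J-\lambda)_+$.

Set $H=\mathrm E\min\{\delta,(v_J-\lambda)_+\}$. Since $D_j\le(v_J-\lambda)_+$, we have $\mathrm ED_j^2\le36\cdot4^{-j}H/\delta$. Apply Bernstein's inequality with a union bound over $w$, $\lambda$ and the levels. With probability at least $1-1/N$, each level average deviates from its mean by
$$O\Big(\sqrt{\frac{HdL}{\delta T}}+\frac{dL}{\delta T}\Big).$$
Summing over at most $L$ levels and using the AM–GM inequality, the total deviation is at most $H+\Lambda/\delta$. Here $\Lambda=C'dL^5/N$ for an absolute constant $C'\ge36$.

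The bounds on $v_J$ give $\mathrm E(v_J-\lambda)_++H\le G(\lambda)$ and $\mathrm E(v_J-\lambda)_+-H\ge G(\lambda+4\delta)$. Therefore
$$G(\lambda+4\delta)-\Lambda/\delta\le\widehat G_J(\lambda)\le G(\lambda)+\Lambda/\delta.$$

**Top-$k$ means.** The mean of the $k$ largest values $f_i(w)$ is $\mathrm{Top}_k=\min_{\lambda\in\mathbb R}\{\lambda+\frac nkG(\lambda)\}$, with a minimizer in $[0,1]$ [18]. Minimizing $\lambda+\frac nk\widehat G_J(\lambda)$ over the grid thus estimates it within $4\delta+1/N+n\Lambda/(k\delta)$.

If $\sqrt{n\Lambda/k}\le\zeta$, choose $J$ with $\sqrt{n\Lambda/k}\le\delta\le2\sqrt{n\Lambda/k}$. This level exists because $\sqrt\Lambda\ge\delta_*$. Otherwise use the top-$k$ mean of the $\underline f_i(w)$, whose error is at most $\zeta$ by (4). In both cases the error is at most
$$e_k=C''L^{5/2}\min\{\zeta_0,\sqrt{dn/(kN)}\}.$$

**The robust risk.** Sort $p$ in decreasing order, and put $c_k(p)=k(p_k-p_{k+1})\ge0$, with $p_{n+1}=0$. Symmetry and summation by parts give the representation [19]
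$$\mathcal R(w)=\max_{p\in\Delta}\sum_kc_k(p)\,\mathrm{Top}_k,\qquad \sum_{l\le k}c_l(p)\le h_k.$$
Substituting the estimates changes this by at most $\max_p\sum_kc_k(p)e_k$.

The indices $k\le k_*$ contribute $O(L^{5/2}\mathcal E)$. The remaining indices form $O(L)$ dyadic blocks $[k,2k)$, each contributing at most $2h_ke_k=O(L^{5/2}\mathcal E)$. The total error is $O(L^{7/2}\mathcal E)$, and the total failure probability is at most $3/N$. $\blacksquare$
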